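# ESSENTIAL UNIQUENESS AND ASYMPTOTIC NORMALITY IN ELASTIC LINEAR PROGRAMMING WITH GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear program with bounded variables, any constraint matrix of bounded spectral norm, and independent Gaussian noise of fixed size in its costs and right-hand sides. Let $N$ be the number of rows and columns. If constraint violations are charged at fixed unit prices and the mean data are bounded in mean square, the optimal value is shown to be asymptotically normal as $N$ grows, uniformly in the matrix. This follows from a form of uniqueness that also holds for hard constraints: the points within $\delta^3N$ of optimality have expected $\ell_1$ diameter $O(\delta N)$. The exponent 3 is best possible, and both results can fail if only the costs are noisy.

---

This paper determines in what sense the solution of a large linear program with Gaussian data is unique, and deduces the limiting distribution of its optimal value. Mangasarian [13] proved that a solution is unique exactly when it survives all sufficiently small changes of the cost. The permissible change shrinks as the problem grows, even when the data are random. The smoothed bounds of Spielman and Teng [17], Anagnostides and Sandholm [3] and Friedlander [8] accordingly deteriorate with the dimension. For large problems the appropriate notion is Aldous's essential uniqueness [1], which asks that every nearly optimal point be close to the solution in most coordinates. For random matchings and tours, Aldous and Percus [2] predicted that moving a distance $\delta$ per coordinate costs about $\delta^3$.

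The distribution of the optimal value is an old question of stochastic programming. Prékopa [16] obtained normal limits when a single basis is optimal with probability tending to one. Klatt, Munk and Zemel [11] treat degenerate problems of fixed size with vanishing noise. When the noise is fixed and the size grows, there is in general no dominant basis. The results we know in this regime concern particular ensembles. Examples are Gamarnik's law of large numbers [10] and Cao's central limit theorems [6], both for sparse random structures.

We prove two main theorems, in which the matrix is restricted only by its norm. Theorem 1 is a cubic law of essential uniqueness. It needs no constraint qualification and no bound on the multipliers. Corollary 1 is the corresponding form of Mangasarian's perturbation property. Theorem 2 is a central limit theorem for programs with elastic constraints. Theorem 3 shows that the cubic law cannot be improved. All our upper bounds require noise in the right-hand side, so they do not cover the models of [1,2]. Remark 1 shows that this requirement cannot be dropped.

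Let $A$ be an $m\times n$ matrix with rows $A_i$, and let $N=m+n$. Let $X\subset R^n$ be a product of closed intervals of length one. Let $Y\subset R^m$ be a product of closed intervals $Y_i$ of positive, possibly infinite, length. Our problem is

$$\underset{x\in X}{\text{Minimize}}\quad f(x)=p^Tx+\sup_{y\in Y}\,y^T(b-Ax), \tag{1}$$

and $V$ denotes its optimal value. The choices $Y_i=R$ and $Y_i=[0,\infty)$ impose the hard constraints $A_ix=b_i$ and $A_ix\ge b_i$. The choices $Y_i=[-\frac12,\frac12]$ and $Y_i=[0,1]$ allow these constraints to be violated at a fixed price. We call (1) *elastic* if every $Y_i$ has length one. The dual of an elastic problem is, up to sign, the elastic problem in which $(A,p,b,X,Y)$ is replaced by $(-A^T,-b,-p,Y,X)$.

Our standing assumption is the following.

**(A)** The spectral norm satisfies $\|A\|\le1$. The entries of $p$ and $b$ are independent normal variables with arbitrary means and with standard deviations in $[\sigma,1]$, where $\sigma>0$.

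Other bounds on the variables, prices and matrix reduce to these by scaling, with a different $\sigma$. Unmarked vector norms are Euclidean. The letters $c,C$ denote positive absolute constants, and $\Gamma$ denotes a number of the form $\exp(C/\sigma^2)$. Their values may change from line to line.

**Theorem 1** (Essential uniqueness) *Assume (A). For every $\delta>0$,*

$$\mathbb E\ \operatorname{diam}_1\{x\in X: f(x)\le V+\delta^3N\}\le\Gamma\delta N. \tag{2}$$

*Here $\operatorname{diam}_1$ is the $\ell_1$ diameter, taken to be zero when (1) is infeasible.*

The proof needs some notation and three lemmas. Lemmas 1 and 3 show that the inexpensive directions of movement from the solution have small effective dimension. Lemma 2 shows that the basic variables come near their bounds conditionally independently. Those near a bound then block all the inexpensive directions.

We first make two reductions. By conditioning on part of the noise, we may assume that all standard deviations equal $\sigma$. We may also assume that $Y$ is bounded. Indeed, if (1) is feasible it has an optimal multiplier. Replacing $Y$ by $Y\cap[-\nu,\nu]^m$ then preserves $V$ for all large $\nu$ and does not increase $f$. Fatou's lemma transfers (2) from the truncated problems to (1).

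Put
$$Z=X\times Y,\qquad z=(x,y),\qquad q=(p,-b),\qquad Mz=(-A^Ty,Ax).$$
The matrix $M$ is skew-symmetric and $\|M\|\le1$. A point $z\in Z$ is a primal-dual solution if and only if $w=Mz+q$ satisfies

$$w^T(z'-z)\ge0\quad\text{for all }z'\in Z. \tag{3}$$

The pairs satisfying (3) are parametrized by $t\in R^N$: $z(t)$ is the projection of $t$ on $Z$, and $w(t)=z(t)-t$. Solutions therefore correspond to the preimages of $q$ under
$$Q(t)=w(t)-Mz(t).$$
This map is onto. It is affine on each of the $3^N$ open *cells* that specify whether each $t_e$ lies below, inside or above the interval $Z_e$.

The value $V$ is Lipschitz in $(p,b)$. Primal solutions are its supergradients in $p$, and dual solutions are its subgradients in $b$. Hence almost every $q$ has a single preimage $\bar t$. Write $\bar z=(\bar x,\bar y)$ and $\bar w$ for the corresponding pair. By the area formula, $\bar t$ has density

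$$\varphi(Q(t))\,|\det Q'(t)|, \tag{4}$$

where $\varphi$ is the density of $q$. Changes of variables of this kind are familiar in smoothed analysis [17].

On a cell, let $B$ and $R$ be the sets of columns and of rows, respectively, for which $t_e$ is inside $Z_e$. Let $J$ consist of the columns outside $B$ and the rows in $R$. Let $u_e$ be the distance from $t_e$ to the nearer endpoint of $Z_e$. If $P$ is the coordinate projection on $B\cup R$, put
$$F=(I-P)+MP,\qquad G=P+M(I-P).$$
Then $Q'=-F$, so $F$ is almost surely nonsingular at $\bar t$. Direct multiplication gives $FG^T+GF^T=0$. Thus the tableau $K=F^{-1}G$ is skew-symmetric.

**Lemma 1** *Let $0<k\le1$ and $S=\{e:u_e\le k\}$. Let $D$ be diagonal with entries $\min(1,k^2/u_e^2)$, increased by $k$ when $e\in B\cup R$ and $Z_e$ has length one. Put $H=\sqrt k\,K_{BJ}D_J^{1/2}$. Then, at $t=\bar t$,*
$$\mathbb E\,[\,|S|+\log\det(I+H^TH)\,]\le CkN/\sigma^2 .$$

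**Proof** We compare two changes of variables by Jensen's inequality, as is done for translated normal cones in [8,9]. Let $\rho_e=2$ when $u_e\le k$, and $\rho_e=1$ otherwise. Define Lipschitz functions $\tilde z_e,\tilde w_e$ of $t_e$ that agree with $z_e,w_e$ at $0$ and satisfy
$$(\tilde z_e',-\tilde w_e')=\begin{cases}\rho_e\,(1,D_e)&\text{inside }Z_e,\\ \rho_e\,(D_e,1)&\text{outside }Z_e.\end{cases}$$
We have $\int(\rho_e-1)\le4k$ and $\int\rho_eD_e\le18k$. So these functions differ from $z_e,w_e$ by at most $22k$, and $\tilde Q=\tilde w-M\tilde z$ satisfies $\|\tilde Q-Q\|\le44k\sqrt N$.

Each $\tilde z_e$ is strictly increasing and each $\tilde w_e$ is strictly decreasing. By skew-symmetry, the increments between two distinct points satisfy $\Delta\tilde z^T\Delta\tilde Q=\Delta\tilde z^T\Delta\tilde w<0$. Thus $\tilde Q$ is injective, and $\int\varphi(\tilde Q)|\det\tilde Q'|\le1$. From (4) and Jensen's inequality,
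$$\mathbb E\log\frac{|\det\tilde Q'|}{|\det Q'|}\le\mathbb E\log\frac{\varphi(Q)}{\varphi(\tilde Q)}\le \frac{44kN}{\sigma}+\frac{(44k)^2N}{2\sigma^2}.$$

Now $-\tilde Q'=(F+GD)\operatorname{diag}(\rho)$, so the ratio of determinants equals $2^{|S|}|\det(I+KD)|$. The matrix $\hat K=D^{1/2}KD^{1/2}$ is skew-symmetric. Consequently
$$\det(I+KD)^2=\det(I+\hat K^T\hat K)\ge\det(I+H^TH).$$
The inequality holds because $D_e\ge k$ on $B$, and passing to a submatrix does not increase singular values. □

The next lemma uses the Hubbard–Stratonovich decomposition into product measures, in the manner of [5].

**Lemma 2** *On an enlarged probability space there is a $\sigma$-field $\mathcal F$ that determines the cell of $\bar t$ and all $\bar t_e$ with $e\notin B$, and given which the $\bar x_j$, $j\in B$, are independent. If $\kappa_j$ is the minimum over $X_j$ of the conditional density of $\bar x_j$, then for all $\lambda\ge0$,*
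$$\mathbb E\,\big|\{j\in B:\kappa_j<\exp(-\sigma^{-2}-\lambda/\sigma)\}\big|\le4n\exp(-\lambda^2/8).$$

**Proof** Condition on the cell and on the $\bar t_e$ with $e\notin B$. Then $p$ is fixed, and $b-\mathbb Eb=A_{\cdot B}\bar x_B+b^0$ with $b^0$ fixed. By (4), the density of $\bar x_B$ on $X_B$ is proportional to $\exp(-\|A_{\cdot B}x_B+b^0\|^2/2\sigma^2)$.

Let $O=(I-A_{\cdot B}^TA_{\cdot B})^{1/2}$. Form $\mathcal F$ by also revealing $O\bar x_B+\sigma g'$, where $g'$ is an independent standard normal vector. The quadratic terms in the conditional log density now add up to $-\|x_B\|^2/2\sigma^2$. The coordinates are therefore independent normal variables of variance $\sigma^2$, conditioned to lie in the $X_j$. Collecting the linear terms shows that their vector of centers, which is $\mathcal F$-measurable, equals $\bar x_B+\sigma\xi$, where
$$\xi=-A_{\cdot B}^T\,(b-\mathbb Eb)/\sigma+Og'.$$

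The $j$th log density thus has slope at most $\sigma^{-2}+|\xi_j|/\sigma$ in absolute value, on an interval of length one. Hence $\kappa_j\ge\exp(-\sigma^{-2}-|\xi_j|/\sigma)$. Each entry of $A^T(b-\mathbb Eb)/\sigma$ is centered normal with variance at most one. Given $B$, the same is true of $Og'$. The normal tail bound completes the proof. □

The third lemma is a weighted version of Maurey's sampling argument [15]; compare Ball and Pajor [4].

**Lemma 3** *Let $H$ be any matrix, let $\Lambda=\log\det(I+H^TH)$, and let $d>0$. There is a family of at most $\exp(3d+2\Lambda)$ subspaces, each of dimension at most $3d+2\Lambda$, with the following property. Whenever $\|\alpha\|_1\le d$ and $\|\beta\|^2\le d$, the vector $H(\alpha+\beta)$ is within distance $\sqrt{8d}$ of one of them.*

**Proof** Let $E_0$ be spanned by the left singular vectors of $H$ with singular value above one. Let $H_0$ be $H$ followed by projection on $E_0^\perp$. Then $\|H_0\|\le1$, and $\dim E_0+\|H_0\|_F^2\le2\Lambda$. Give each nonzero column $h_j$ of $H_0$ the weight $\omega_j=1-\log\|h_j\|^2$, so that $\omega_j\ge1$ and $\omega_j\|h_j\|^2\le1$.

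Take the subspaces $E_0+\operatorname{span}\{h_j:j\in T\}$ with $\sum_{j\in T}\omega_j\le3d$. They have the required dimension, and their number is at most
$$\exp(3d)\prod_j(1+\exp(-\omega_j))\le\exp(3d+2\Lambda).$$

Given $\alpha$, put each $j$ in $T$ independently with probability $\pi_j=\min(1,|\alpha_j|/\omega_j)$. The expected weight of $T$ is at most $d$. The vector $\sum_{j\in T}\alpha_jh_j/\pi_j$ has mean $H_0\alpha$ and mean square error at most $\sum_j|\alpha_j|\omega_j\|h_j\|^2\le d$. By Markov's inequality, some $T$ has both weight and square error at most $3d$. Finally $\|H_0\beta\|\le\sqrt d$, and $(1+\sqrt3)^2<8$. □

**Proof of Theorem 1** We prove slightly more, for use in Corollary 1. For $x\in X$ define
$$\Phi(x,b')=\sum_j\bar w_j(x_j-\bar x_j)+\sum_i\max_{y_i\in Y_i}(y_i-\bar y_i)(b_i'-A_ix),$$
where $j$ runs over columns and $i$ over rows. Every term is nonnegative, $\Phi$ is convex, and $\Phi(x,b)=f(x)-V$.

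Call $b'$ admissible if $b'=b$, or if (1) is elastic and $\|b'-b\|\le\delta^2\sqrt N$. Let $\mathcal N_\delta$ consist of the $x\in X$ for which $\Phi(x,b')\le\delta^3N$ with some admissible $b'$. We shall show that

$$\mathbb E\sup_{x\in\mathcal N_\delta}\|x-\bar x\|_1\le\Gamma\delta N. \tag{5}$$

We may assume $\delta\le1$.

For $x\in\mathcal N_\delta$ put $\Delta z=(x-\bar x,0)$, $\Delta w=M\Delta z$ and $r=P\Delta w-(I-P)\Delta z$. The vector $r$ is supported on $J$. Its entries there are $\bar x_j-x_j$ for columns and $A_ix-b_i$ for rows. Since $F(P\Delta z-(I-P)\Delta w)=Gr$, the vector $v=(x-\bar x)_B$ equals $K_{BJ}r_J$. Let $r''$ equal $b'-b$ on $R$ and zero elsewhere. The definition of $\Phi$ then gives

$$v=K_{BJ}(r'+r''),\qquad\sum_{e\in J}u_e|r_e'|\le\delta^3N,\qquad\|r''\|^2\le\delta^4N, \tag{6}$$

where $r'=r_J-r''$. With $k=\delta$ in Lemma 1, the columns outside $B$ contribute at most $|S|+\delta^2N$ to $\|x-\bar x\|_1$. This is within the bound (5), so it remains to estimate $v$.

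Fix an integer $\ell\ge0$ with $2^\ell\delta\le1$, and set
$$h=2^\ell\delta,\qquad k=2^{-\ell/5}\delta,\qquad d=kN.$$
Note that $k^5h=\delta^6$. Take $S,D,H$ from Lemma 1 for this $k$. We shall bound the number of $j$ with $|v_j|>3h$.

Let $\lambda^2=16\ell\log2$, $\kappa=\exp(-\sigma^{-2}-\lambda/\sigma)$ and $B'=\{j\in B:\kappa_j\ge\kappa\}$. By Lemma 2 and the inequality $\lambda/\sigma\le\lambda^2/320+80/\sigma^2$,

$$\mathbb E|B\setminus B'|\le4^{1-\ell}n,\qquad 2\le1/\kappa\le\Gamma\,2^{\ell/20}. \tag{7}$$

Given $\mathcal F$, each $\bar x_j$ with $j\in B'$ is within $h$ of its lower bound with probability at least $\kappa h$, independently. Thin these indices at random to obtain a set $W$ containing each $j\in B'$ independently with probability exactly $\kappa h$. Every $x\in X$ satisfies

$$v_j\ge-h\quad\text{for }j\in W. \tag{8}$$

We now use the double sample of Vapnik and Chervonenkis [18]. Let $W'$ have the same conditional law as $W$ and be independent of everything else given $\mathcal F$. Let $T$ be the symmetric difference of $W$ and $W'$. Given $\mathcal F$ and $T$, the set $W\cap T$ is a uniformly random subset of $T$.

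Let $\hat H$ consist of the rows of $h^{-1/2}H$ indexed by $T$. The matrix $H$ is $\mathcal F$-measurable, and each index lies in $T$ with conditional probability at most $2\kappa h\le h$. Hence $\mathbb E[\hat H^T\hat H\mid\mathcal F]\preceq H^TH$. By concavity of $\log\det$ and Lemma 1, the quantity $\Lambda=\log\det(I+\hat H^T\hat H)$ satisfies $\mathbb E\Lambda\le Cd/\sigma^2$.

By (6), $v_T/h$ is the sum of a combination of the columns of $K_{T,S\cap J}$ and the vector $\hat H(\alpha+\beta)$, where
$$\alpha=(hkD_J)^{-1/2}r'_{J\setminus S},\qquad\beta=(hkD_J)^{-1/2}r''.$$
Outside $S$ we have $D_e^{-1/2}\le u_e/k$, and on the support of $r''$ we have $D_e\ge k$. Therefore
$$\|\alpha\|_1\le\frac{\delta^3N}{h^{1/2}k^{3/2}}=d,\qquad\|\beta\|^2\le\frac{\delta^4N}{hk^2}\le d.$$

Apply Lemma 3 to $\hat H$, and adjoin the columns of $K_{T,S\cap J}$ to each subspace. The resulting family depends only on $\mathcal F$ and $T$, and its dimensions are at most $d'=3d+2\Lambda+|S\cap J|$. For every $x\in\mathcal N_\delta$, one of these subspaces contains a vector $a$ such that

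$$|v_j/h-a_j|<1\quad\text{for all but at most }8d\text{ indices }j\in T. \tag{9}$$

Let $\mathcal T$ be the family of all sets $\{j\in T:a_j<-2\}$, with $a$ in one of the subspaces. Shrinking $a$ slightly preserves this set and makes every $a_j\ne-2$. So the usual count of regions in a hyperplane arrangement bounds the number of sets from one subspace by
$$\sum_{i\le d'}\binom{|T|}{i}\le(h/k)^{d'}(1+k/h)^{|T|}.$$
Since $\mathbb E|T|\le hn$, we obtain $\mathbb E\log|\mathcal T|\le C(1+\ell)d/\sigma^2$.

For $\Theta\in\mathcal T$, the expectation of $\exp\big(\frac12|\Theta|-2|\Theta\cap W|\big)$ given $\mathcal F$ and $T$ is
$$\Big(\tfrac12\exp(\tfrac12)+\tfrac12\exp(-\tfrac32)\Big)^{|\Theta|}\le1.$$
Summing over $\Theta$ and using Jensen's inequality gives

$$\mathbb E\max_{\Theta\in\mathcal T}\big(|\Theta|-4|\Theta\cap W|\big)\le2\,\mathbb E\log|\mathcal T|. \tag{10}$$

Choose $x\in\mathcal N_\delta$, without reference to $W'$, to maximize the size of $U=\{j\in B':v_j<-3h\}$. By (8), $U$ misses $W$. Thus $U\cap T=U\cap W'$, and $\mathbb E|U\cap T|=\kappa h\,\mathbb E|U|$. For the set $\Theta$ associated with $x$, (8) and (9) give
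$$|U\cap T|\le|\Theta|+8d,\qquad|\Theta\cap W|\le8d.$$
Hence (10) yields $\kappa h\,\mathbb E|U|\le C(1+\ell)d/\sigma^2$.

The upper bounds of the variables control $\{j\in B':v_j>3h\}$ in the same way. With (7) we conclude that
$$h\ \mathbb E\sup_{x\in\mathcal N_\delta}|\{j\in B:|v_j|>3h\}|\le\Gamma\delta N\big((1+\ell)2^{-3\ell/20}+2^{-\ell}\big).$$
The right side is summable in $\ell$. Since $|v_j|\le1$,
$$\|v\|_1\le3\delta n+\sum_{h=2^\ell\delta\le1}3h\,|\{j:|v_j|>3h\}|,$$
and (5) follows. □

The solution is therefore almost surely unique when it exists. It also moves little on average under perturbations whose size does not decrease with $N$, even if they are chosen after the data are seen.

**Corollary 1** (Perturbation of the data) *Assume (A) and let $\varepsilon>0$.*

(i) *Let $s$ be the supremum of $\|x'-\bar x\|_1$ over all solutions $x'$ for costs $p'$ with $\|p'-p\|_\infty\le\varepsilon$, with $s=0$ if (1) is infeasible. Then $\mathbb Es\le\Gamma\sqrt\varepsilon N$.*

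(ii) *If (1) is elastic, the same bound holds for the supremum $s$ of $\|z'-\bar z\|_1$ over all primal-dual solutions $z'$ for data $q'$ with $\|q'-q\|_\infty\le\varepsilon$.*

**Proof** We begin with (ii), and put $\delta=\sqrt\varepsilon$. Condition (3) for the two solutions gives
$$\Phi(x',b')\le\Delta b^T\Delta y-\Delta p^T\Delta x\le\varepsilon\|\Delta z\|_1,$$
where $\Delta$ denotes the perturbed quantity minus the original one. The same bound holds for the dual problem.

Suppose $\|\Delta z\|_1>\theta\delta N$ with $\theta\ge1$. Scale all the increments by a common factor so that $\|\Delta z\|_1=\theta\delta N$. By convexity of $\Phi$, the scaled primal point lies in $\mathcal N_{\theta^{1/3}\delta}$, and the scaled dual point lies in the corresponding dual set. By (5) and Markov's inequality,
$$\Pr(s>\theta\delta N)\le\Gamma\theta^{-2/3}.$$
Choose $\theta$ to make the right side $1/2$.

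Apply this bound to the direct sum of $\nu$ independent copies of (1), which again satisfies (A). Its supremum is the sum of the $\nu$ individual suprema. Letting $\nu\to\infty$, the law of large numbers gives $\mathbb Es\le\theta\delta N$.

For (i) with $Y$ bounded, use the same argument with $\Delta b=0$ and the primal bound alone. For unbounded $Y$, any given $x'$ and $\bar x$ remain optimal under all sufficiently large truncations of $Y$, so Fatou's lemma applies. □

We turn to the optimal value. Its gradient with respect to $(p,b)$ is the primal-dual solution, and this is how uniqueness enters. Let $d_{TV}$ denote total variation distance.

**Theorem 2** (Central limit theorem) *Assume (A). Let (1) be elastic, with $0\in X\times Y$ and $\|\mathbb Eq\|\le L\sqrt N$. There is a number $\gamma>0$, depending only on $\sigma$ and $L$, such that*
$$\gamma N\le\operatorname{Var}V\le N$$
*and*
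$$d_{TV}\left(\frac{V-\mathbb EV}{\sqrt{\operatorname{Var}V}},\ \mathrm{Normal}(0,1)\right)\le\gamma^{-1}N^{-1/6}.$$

**Proof** Write $q=\mu+\Sigma g$, where $g$ is standard normal and $\Sigma$ is diagonal with entries in $[\sigma,1]$. As a function of $g$, the value $V$ is Lipschitz. Its gradient is $\Sigma\bar z$, up to fixed signs of the coordinates. Also $\|z\|_\infty\le1$ on $Z$.

We use the Gaussian form of Stein's method [7,14]. Let $g'$ be an independent copy of $g$ and put $g_\theta=\theta g+\sqrt{1-\theta^2}\,g'$. For Lipschitz $\psi_1,\psi_2$ one has

$$\operatorname{Cov}(\psi_1(g),\psi_2(g))=\int_0^1\mathbb E\,\nabla\psi_1(g)^T\nabla\psi_2(g_\theta)\,d\theta. \tag{11}$$

This implies the Poincaré inequality $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$, and hence $\operatorname{Var}V\le N$. Define
$$\Omega(g)=\int_0^1\mathbb E\big[\bar z(g)^T\Sigma^2\bar z(g_\theta)\mid g\big]\,d\theta.$$
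By (11), $\mathbb E\Omega=\operatorname{Var}V$. Moreover, the standardized value $\hat V$ satisfies
$$\mathbb E[\hat V\psi(\hat V)]=\mathbb E[\psi'(\hat V)\Omega]/\operatorname{Var}V$$
whenever $\psi$ has a bounded continuous derivative. For continuous $\chi:R\to[0,1]$, Stein's equation $\psi'(a)-a\psi(a)=\chi(a)-\mathbb E\chi(g_1)$ has such a solution with $|\psi'|\le2$. Therefore

$$d_{TV}(\hat V,\mathrm{Normal}(0,1))\le\frac{2\,\mathbb E|\Omega-\mathbb E\Omega|}{\operatorname{Var}V}. \tag{12}$$

We first bound the numerator. For $\eta>0$ let $z^\eta$ solve (3) with $w=(M+\eta I)z+q$. By strong monotonicity, $z^\eta$ is unique and is a $(1/\eta)$-Lipschitz function of $g$. It is also a primal-dual solution of (1) for the data $q+\eta z^\eta$. Corollary 1(ii) thus gives

$$\mathbb E\|z^\eta-\bar z\|_1\le\Gamma\sqrt\eta\,N. \tag{13}$$

Define $\Omega^\eta$ by using $z^\eta$ in place of $\bar z$. Then $\mathbb E|\Omega-\Omega^\eta|\le2\Gamma\sqrt\eta N$. The function $\Omega^\eta$ is Lipschitz with constant $2\sqrt N/\eta$, which therefore bounds its standard deviation. Taking $\eta=N^{-1/3}$ gives
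$$\mathbb E|\Omega-\mathbb E\Omega|\le\Gamma N^{5/6}.$$

It remains to bound the variance below. Suppose that $\operatorname{Var}V/N\to0$ along a sequence of problems with fixed $\sigma$ and $L$. Write $o(N)$ for any quantity whose ratio to $N$ tends to zero along this sequence. Gaussian integration by parts and Bessel's inequality for the Hermite polynomials of degrees one and two give
$$\operatorname{Var}V\ge\|\Sigma\,\mathbb E\bar z\|^2+\tfrac12\|\Sigma\,\mathbb E[\bar zg^T]\|_F^2.$$
Thus $\|\mathbb E\bar z\|^2$ and $\|\mathbb E[\bar zg^T]\|_F^2$ are both $o(N)$.

Let $\Psi(w)=\sum_e\max_{z_e\in Z_e}(-w_ez_e)$, a sum of nonnegative terms. By (3) and skew-symmetry, $\Psi(\bar w)=-\bar w^T\bar z=-q^T\bar z$. Consequently
$$\mathbb E\Psi(\bar w)=-\mu^T\mathbb E\bar z-\operatorname{tr}\big(\Sigma\,\mathbb E[\bar zg^T]\big)=o(N).$$

Fix $\tau>0$ and let $E_\tau=\{e:[-\tau,\tau]\subset Z_e\}$. The last estimate implies $\sum_{e\in E_\tau}\mathbb E|\bar w_e|=o(N)$. Since $\mathbb E\|\bar w\|^2=O(N)$, truncating the $g_e$ at an arbitrarily large constant gives $\sum_{e\in E_\tau}\mathbb E\bar w_eg_e=o(N)$. On the other hand, $\bar w=M\bar z+q$ shows that this sum is at least $\sigma|E_\tau|-o(N)$. So $|E_\tau|=o(N)$.

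For $e\notin E_\tau$, one endpoint of $Z_e$ is within $\tau$ of zero, and hence $\mathbb E|\bar z_e|\le|\mathbb E\bar z_e|+2\tau$. As $\tau$ is arbitrary, $\mathbb E\|\bar z\|^2=o(N)$. It follows that
$$\mathbb E\Psi(q)\le\mathbb E\Psi(\bar w)+\sqrt N\,\mathbb E\|\bar z\|=o(N).$$

But at least half the indices have $|\mu_e|\le2L$. Each of them contributes at least $\frac12\min(\mathbb Eq_e^+,\mathbb Eq_e^-)$ to $\mathbb E\Psi(q)$, and this is bounded below in terms of $\sigma$ and $L$. The contradiction proves the variance bound, and (12) completes the proof. □

We do not claim that the rate $N^{-1/6}$ is optimal.

**Remark 1** Both theorems can fail when only the costs are noisy, although the primal solution is still almost surely unique. Take cubic expander graphs on $n$ vertices, so that every set $S$ of at most $n/2$ vertices has at least $c|S|$ outgoing edges. Let $A$ be one third of the signed edge-vertex incidence matrix. Take $b=0$, $p=\sigma g$, $X=[0,1]^n$ and $Y=[-\frac12,\frac12]^m$. Then
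$$f(x)=p^Tx+\tfrac16\sum_{\text{edges }jj'}|x_j-x_{j'}|.$$
Averaging over level sets shows that the minimum is attained at an indicator vector. If $V_0(p)$ is the minimum over indicators of sets with $|S|\le n/2$, then
$$V=\min\Big(V_0(p),\ \sum_jp_j+V_0(-p)\Big).$$

The set attaining $V_0(p)$ satisfies $c|S|\le\|p\|\sqrt{|S|}$, so $|S|\le C\|p\|^2$. The Poincaré inequality gives $\operatorname{Var}V_0\le C\sigma^4n$. Hence $(V-\mathbb EV_0)/(\sigma\sqrt n)$ is within $C\sigma$, in $L^2$, of the minimum of zero and a standard normal variable. For small fixed $\sigma$, the value $V$ is therefore not asymptotically normal. Also, with probability tending to one the two competing indicators are at distance at least $n/2$, while their values differ by $O(\sqrt n)$ in mean. So (2) fails as well.

**Remark 2** Under the hypotheses of Theorem 2, the solution can be approximated in a number of iterations independent of $N$. Apply the extragradient method [12], with step $1/4$, to the problem defining $z^\eta$, where $\eta=\delta^2\le1/4$. If $\hat z$ is the intermediate point and $z^+$ the next iterate, its standard inequality reads
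$$\|z^+-z^\eta\|^2\le\|z-z^\eta\|^2-\tfrac34\|z-\hat z\|^2-\tfrac\eta2\|\hat z-z^\eta\|^2\le(1-\tfrac\eta4)\|z-z^\eta\|^2.$$
By (13), $O(\delta^{-2}\log(1/\delta))$ iterations from zero give $\mathbb E\|z-\bar z\|_1\le\Gamma\delta N$. Each coordinate of the result depends only on data within a comparable distance in the row-column graph of $A$.

**Remark 3** The exponential dependence of $\Gamma$ on $\sigma^{-2}$ is necessary. Take $m=n$, $Z=[-\frac12,\frac12]^{2n}$, $q=\sigma g$ and $A=I-\mathbf 1\mathbf 1^T/n$, where $\mathbf 1$ is the vector of ones. Let $y$ and $x^\pm$ be the projections of $p$ and $b\pm\frac14\mathbf 1$ on the cube. Weak duality gives
$$f(x^\pm)-V\le\|Ax^\pm-b\|_1+\|p-A^Ty\|_1.$$
The right side has mean at most $Cn\exp(-1/(32\sigma^2))+C\sqrt n$. For small $\sigma$, we also have $\|x^+-x^-\|_1\ge n/4$ with probability tending to one. Letting $n\to\infty$ shows that the constant in (2) is at least $c\exp(1/(96\sigma^2))$.

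Finally we show that the exponents in Theorem 1 and Corollary 1 are the right ones.

**Theorem 3** *There is an absolute constant $\sigma>0$ with the following property. For every large $n$ there is an $n\times n$ matrix $A$ with $\|A\|\le1$ such that, for $Z=[-\frac12,\frac12]^{2n}$ and $q=\sigma g$, with probability at least $1/2$ some $x\in X$ satisfies*

$$\|x-\bar x\|_1\ge c,\qquad f(x)\le V+C/n^2. \tag{14}$$

*Consequently, for this $\sigma$, the bounds of Theorem 1 and Corollary 1 are attained up to constants for arbitrarily small $\delta$ and $\varepsilon$, with $N$ arbitrarily large.*

**Proof** Let $A$ have independent $\mathrm{Normal}(0,1/(9n))$ entries, independent of $q$. With probability tending to one, $\|A\|\le1$ and $\|q\|\le2\sigma\sqrt n$. We find $x$ by releasing one tight row, in five steps.

(a) *The basis is large.* For a fixed vertex $x^0$ of $X$, the entries of $Ax^0$ are independent $\mathrm{Normal}(0,1/36)$. For small $c_0$, a volume estimate gives $\Pr(\|Ax^0\|_1\le c_0n)\le4^{-n}$. So with probability tending to one, all vertices have $\|Ax^0\|_1>c_0n$.

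On the other hand, $\|\bar w\|_1=-2\bar z^T\bar w=-2\bar z^Tq\le\|q\|_1$. Hence $\|A\bar x\|_1\le2\|q\|_1\le6\sigma n$. Comparing $\bar x$ with a vertex that agrees with it outside $B$ gives $c_0n\le6\sigma n+\sqrt{n|B|}$. Fix $\sigma=c_0/12$. Then $|B|\ge c_1n$ with $c_1=c_0^2/4$. Since $F$ is nonsingular, $|R|=|B|$ and $|\det Q'|=(\det A_{RB})^2$.

(b) *Kernel vectors are spread out.* For a suitable $c_2>0$, with probability tending to one every unit vector $a$ annihilated by at least $c_1n/2$ rows has $\|a\|_1\ge c_2\sqrt n$.

To see this, fix $\zeta>0$. A unit vector with $\|a\|_1<c_2\sqrt n$ is within $\zeta$ of a vector with at most $c_2^2n/\zeta^2$ nonzero entries. If $c_2$ is small in terms of $\zeta$, all such $a$ are therefore within $3\zeta$ of a fixed set of at most $2^n$ unit vectors. For one of these vectors and a fixed set of $\lceil c_1n/2\rceil$ rows, the image has norm at most $3\zeta$ with probability at most $(C\zeta)^{c_1n/2}$. For small $\zeta$ this permits a union bound over the at most $4^n$ choices.

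(c) *Some row is inexpensive to release.* Let $i\in R$ minimize $u_i$. Apply Lemma 2 to the dual problem, with $\lambda$ a large constant. Except with probability $0.02+o(1)$, at least $c_1n/2$ of the multipliers in $R$ are conditionally independent with densities at least $c$. Hence $u_i\le C/n$, except with probability $0.1+o(1)$.

(d) *That row changes slowly.* Let $a$ be a unit vector supported on $B$ and annihilated by the rows in $R\setminus\{i\}$. Condition on $\bar t$ and on all rows but $A_i$. These determine $i$, and $a$ up to sign. We have $p=p^0+\bar y_iA_i^T$ with $p^0$ fixed, and $b_i=A_i\bar x$. By (4), the conditional density of $A_i$ is proportional to
$$(A_ia)^2\exp\Big(-\frac{9n}2\|A_i\|^2-\frac{(A_i\bar x)^2+\|p^0+\bar y_iA_i^T\|^2}{2\sigma^2}\Big).$$
The exponential factor is a Gaussian density, up to normalization, with covariance at most $I/(9n)$ and mean of norm at most $C\|p^0\|/n$. With probability tending to one, $\|p^0\|\le C\sqrt n$. Every normal variable $\xi$ satisfies $\mathbb E\xi^4/\mathbb E\xi^2\le3\mathbb E\xi^2$. So the conditional mean of $(A_ia)^2$ is then at most $C/n$. Thus $|A_ia|\le C/\sqrt n$, except with probability $0.1+o(1)$.

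(e) *There is room to move.* Let $\hat a$ have entries $a_j$ for $j\in B$ and $A_la$ for rows $l\notin R$. Fix $A$ with $\|A\|\le1$, so that $\|\hat a\|^2\le2$. For one of these indices $e$, condition on the cell and on all other coordinates of $\bar t$. This determines $|\hat a_e|$.

The conditional density of $\bar t_e$ is smooth on an interval of length at least one. Its logarithmic derivative has absolute value $\xi_e=|(A^Tb)_e|/\sigma^2$ for a column, and $\xi_e=|b_e|/\sigma^2$ for a row. The density is at most one plus the integral of the absolute value of its derivative, that is, one plus the conditional mean of $\xi_e$. By the Cauchy–Schwarz inequality,
$$\Pr\big(u_e\le\tau|\hat a_e|\text{ for some such }e\big)\le2\tau\,\mathbb E\sum_e|\hat a_e|(1+\xi_e)\le C\tau\sqrt n.$$
This is at most $0.1$ when $\tau=c_3/\sqrt n$ and $c_3$ is small.

With probability at least $0.7-o(1)$, all five conclusions hold. Both points $x=\bar x\pm\tau a$ then lie in $X$, and only row $i$ contributes to $\Phi(x,b)$. For one choice of sign,
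$$f(x)-V=u_i\tau|A_ia|\le C/n^2,\qquad\|x-\bar x\|_1\ge c_2c_3.$$
Averaging over $A$ yields a fixed matrix for which (14) has probability at least $1/2$.

With $\delta^3N=C/n^2$, both sides of (2) are now of order one. For Corollary 1, use the constants of (14) to put $\varepsilon=2C/(cn^2)$, and take $p'=p-\varepsilon\operatorname{sign}(x-\bar x)$. Comparing a new solution $x'$ with $x$ gives
$$V-\varepsilon\|x'-\bar x\|_1\le f(x)-\varepsilon\|x-\bar x\|_1\le V-\varepsilon c/2.$$
So $\|x'-\bar x\|_1\ge c/2$, while $\sqrt\varepsilon N$ is of order one. Direct sums of independent copies preserve both lower bounds per row and column, for the same $\delta$ and $\varepsilon$, and make $N$ arbitrarily large. □
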